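# Logarithmically Many Outliers Can Drive the Bisquare EM-Type Algorithm for Mixture Regression Away from the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust EM-type algorithm of Bai, Yao, and Boyer (2012) combines a normal E-step with a bisquare M-step. We ask whether it preserves the accuracy of a good initial value, as bisquare reweighting does in ordinary regression. We consider two normal components with known scale, an intercept, and at least two bounded or normal covariates. Outliers may depend on the clean sample and the initial value, and the iteration is not stopped early. For almost every parameter at which the clean iteration is a local contraction, O(log n) outliers carry the algorithm from the true parameter to a fixed distance and hold it there. The excursion also occurs with leverage weights of order ‖z‖^(−κ) for every κ < 2, when the covariates are bounded. This range includes bounded-influence versions, and the exponent 2 is sharp. Without leverage weights, and for every parameter with distinct slopes, an arbitrarily small fraction of outliers carries the algorithm arbitrarily far.

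**Key words:** Breakdown point; EM algorithm; Leverage points; Mixture regression models.

## 1 Introduction

Mixture regression models describe data that follow several linear relationships when the group labels are not observed. With two groups, the conditional density of the response $y$ given $\mathbf x=(1,z^T)^T$, $z\in\mathbb R^q$, is

$$
f(y\mid \mathbf x)=\pi\,\phi(y-\mathbf x^T\beta_1)+(1-\pi)\,\phi(y-\mathbf x^T\beta_2). \tag{1.1}
$$

Here $\phi$ is the standard normal density, and $\beta_j=(\alpha_j,\gamma_j^T)^T$ consists of an intercept and a slope vector. The error scale is known and has been set to one.

Maximum likelihood fitting of mixtures is sensitive to outliers. For location-scale mixtures with a fixed number of components, Hennig (2004) proved that one added point can break down a component of the global maximizer, even with $t$ components. Bai, Yao, and Boyer (2012) proposed to keep the normal E-step and to use bisquare weights in the M-step. They suggested starting from a robust fit, such as that of Neykov, Filzmoser, Dimova, and Neytchev (2007). Doğru and Arslan (2015) added leverage weights, and González, Maronna, Yohai, and Zamar (2021) used a similar construction for clustering. Zhang and Hao (2026) point out that such algorithms need not correspond to a single likelihood.

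For a single regression with fixed scale, there is a simple reason to trust a good start. Each reweighting step lowers $\sum_i\rho(r_i)$, where $\rho$ is bounded. Hence $k$ outliers can never raise the clean part of this sum by more than $k\sup\rho$. This inequality underlies the MM-estimate (Yohai, 1987; Maronna, Martin, and Yohai, 2006). For a fixed number of steps from a robust start, see, for example, Simpson, Ruppert, and Carroll (1992), Rousseeuw and Croux (1994), and Gervini and Yohai (2002).

In this article, we ask how many outliers are needed to destroy a *perfect* initial value of the mixture algorithm. Bai, Yao, and Boyer raised the question of low breakdown for their estimating equations. Ours concerns the path of the iteration, to which Hennig's argument does not apply, because a remote point receives zero bisquare weight. We know of no earlier result on this question.

For $q\ge2$ and under the conditions of Section 2, we show that $O(\log n)$ outliers suffice to produce a fixed error. In the corresponding single regression, no set of $o(n)$ outliers can do so. The few outliers only redirect the steps, and the clean observations supply the push away from the truth.

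Section 2 states the results, Section 3 relates them to the examples of Bai, Yao, and Boyer, and Section 4 discusses their limits. The Appendix contains the conditions and the proofs.

## 2 Resistance of the Robust EM-Type Algorithm

### 2.1 Introduction to the existing algorithm

Let $\theta=(\pi,\beta_1,\beta_2)$, with true value $\theta_0$, and let $r_j=y-\mathbf x^T\beta_j$. For any fixed $c>0$, put $W(t)=\{1-(t/c)^2\}_+^2$ and $\psi(t)=tW(t)$. We also allow a leverage weight

$$
v(z)=\min\{1,(b/\|z\|)^{\kappa}\},\qquad b>0,\quad \kappa\ge0 .
$$

**Algorithm 1.** Given $\theta^{(0)}$, repeat the following steps.

*E-step:* For every observation, compute

$$
p_1=\frac{\pi\phi(r_1)}{\pi\phi(r_1)+(1-\pi)\phi(r_2)},\qquad p_2=1-p_1,\qquad w_j=p_jW(r_j).
$$

*M-step:* With sums taken over the observations, set

$$
\pi^+=\frac{\sum v\,p_1}{\sum v},\qquad \beta_j^+=\arg\min_{\beta}\sum v\,w_j\,(y-\mathbf x^T\beta)^2 .
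$$

For $\kappa=0$ this is Algorithm 2 of Bai, Yao, and Boyer with the scale held fixed, as in their asymptotic theory. For $\kappa\ge1$ the estimating function, and hence the influence function, is bounded.

On a data set $\mathcal D$, one step solves

$$
H_{\mathcal D}(\theta)(\theta^+-\theta)=S_{\mathcal D}(\theta), \tag{2.1}
$$

where

$$
S_{\mathcal D}=\frac1n\sum_{\mathcal D}v\,(p_1-\pi,\;w_1r_1\mathbf x^T,\;w_2r_2\mathbf x^T)^T,\qquad
H_{\mathcal D}=\frac1n\sum_{\mathcal D}v\,\mathrm{diag}(1,\;w_1\mathbf x\mathbf x^T,\;w_2\mathbf x\mathbf x^T).
$$

Throughout, $n$ is the size of the clean sample, for which we write $S_n$ and $H_n$. *Outliers* are additional pairs $(z,y)$, which may depend on the clean sample and on $\theta^{(0)}$. No stopping tolerance is imposed, so a run ends only if $H_{\mathcal D}$ becomes singular.

### 2.2 The effect of a few outliers

Let $H=\mathrm EH_n(\theta_0)$ and $A=-\partial\,\mathrm ES_n(\theta_0)/\partial\theta^T$. We consider the favorable case in which the clean iteration contracts near $\theta_0$:

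$$
\|I-H^{-1/2}AH^{-1/2}\|<1 \quad\text{in operator norm}. \tag{2.2}
$$

With probability tending to one, $S_n$ then has a unique root $\hat\theta_n$ in a small fixed neighborhood of $\theta_0$, and $\hat\theta_n-\theta_0=O_p(n^{-1/2})$.

Split $\theta$ into $\eta=(\pi,\alpha_1,\alpha_2)$ and $\gamma=(\gamma_1,\gamma_2)$, and let

$$
G=A_{\gamma\gamma}-A_{\gamma\eta}A_{\eta\eta}^{-1}A_{\eta\gamma}=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}.
$$

If the estimating equations were the gradient of an objective function, we would have $G_{12}=G_{21}^T$. Our second condition is that

$$
G_{12}\text{ and }G_{21}^T\text{ are linearly independent}. \tag{2.3}
$$

Condition A1 in the Appendix requires a sample from (1.1) with distinct slopes and $q\ge2$ bounded or normal covariates.

**Theorem 2.1.** *Assume A1, (2.2), (2.3), and $0\le\kappa<2$. Let the initial value, which may depend on the clean sample, satisfy $\theta^{(0)}-\hat\theta_n=O_p(n^{-1/(2-\kappa)})$. There are constants $R_0,C>0$ such that, with probability tending to one, some set of at most $C\log n$ outliers has the following effect.*

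*a) For some $K\le C\log n$, the iterate of Algorithm 1 satisfies $\|\theta^{(K)}-\theta_0\|\ge R_0$.*

*b) If $\kappa<1$, the same inequality holds for every later iterate.*

The start $\theta^{(0)}=\hat\theta_n$ is always allowed. For the original algorithm, $\kappa=0$, so is the true parameter, or any root-$n$ consistent estimate computed from the clean sample.

The mechanism is as follows. A leverage point lying on a fitted plane exerts no pull on that plane. However, it adds a rank-one term to $H_{\mathcal D}$ and so bends the next step, after which its weight is zero. A few such points can move each slope vector in any direction that makes an acute angle with the pull of the clean data. If the two pulls came from one objective function, all such moves would lead downhill. Under (2.3), a bounded number of them can double the distance from the root.

This idea is related to the accessibility principle of Carathéodory (1909), and to improvement paths in games without a weighted potential (Monderer and Shapley, 1996).

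The next result shows that the conditions hold typically for separated components.

**Theorem 2.2.** *Assume A1.*

*a) Suppose that $z$ is bounded, or that $z$ is normal and $\kappa=0$. Then $G$ is defined and (2.3) holds for Lebesgue almost every $\theta_0$.*

*b) Condition (2.2) defines an open set of parameters. For fixed $\pi$ and any $\Delta$ with $P(\mathbf x^T\Delta=0)=0$, it holds when $\beta_1-\beta_2=t\Delta$ and $t$ is large enough.*

The restriction $\kappa<2$ cannot be relaxed.

**Theorem 2.3.** *Assume A1, (2.2), and $\kappa\ge2$. There are a neighborhood of $\theta_0$ and constants $\varepsilon_0,C>0$ and $\varrho<1$ with the following property. With probability tending to one, for every start in that neighborhood and every set of $m\le\varepsilon_0n$ outliers,*

$$
\|\theta^{(k)}-\hat\theta_n\|\le C\{\varrho^k\|\theta^{(0)}-\hat\theta_n\|+m/n\}\qquad\text{for all }k.
$$

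Thus bounded influence requires $\kappa\ge1$, while under (2.2) and (2.3) resistance of all the iterates requires exactly $\kappa\ge2$. The exponent 2 also appears in Simpson, Ruppert, and Carroll (1992), where it protects the standard errors of one-step estimates.

### 2.3 Asymptotic breakdown

With more outliers, conditions (2.2) and (2.3) can be dropped and the distance can be made arbitrary.

**Theorem 2.4.** *Assume A1 and $\kappa=0$. Fix any initial value with $0<\pi^{(0)}<1$ and $\gamma_1^{(0)}\ne\gamma_2^{(0)}$, for example $\theta_0$. For all $\varepsilon,R>0$ there is an integer $K$ such that, with probability tending to one, some set of at most $\varepsilon n$ outliers makes $\|\gamma_1^{(k)}-\gamma_1^{(0)}\|>R$ for every iterate with $k\ge K$.*

In this sense, the fully iterated estimate has asymptotic breakdown point zero from each such start.

## 3 Examples

**Example 1.** The first simulation model of Bai, Yao, and Boyer has $Y=\pm(X_1+X_2)+\epsilon$, normal covariates, and $\pi=0.25$. With normal errors it satisfies A1, so Theorem 2.4 applies. If the slopes are multiplied by a large factor, Theorems 2.1 and 2.2 apply with $\kappa=0$ to almost every nearby parameter. We have not checked (2.2) and (2.3) at the simulated values themselves.

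There is no conflict with their favorable results for leverage outliers. Those outliers have residuals 60 and 140 from the true planes, so their bisquare weights vanish near the truth. Ours lie on or near planes that the iteration visits.

**Example 2.** Their second simulation model and the tone perception data have one covariate. These are outside our theorems, because a one-dimensional slope step cannot be bent.

## 4 Discussion

In the setting studied here, a good start does not give the bisquare EM-type algorithm the protection that it gives an MM-estimate. Theorem 2.3 provides a local remedy, namely leverage weights that decay at least quadratically.

The negative results are asymptotic worst-case statements, and their constants may be very unfavorable. A fixed stopping tolerance could end a run during its early small steps. For $1\le\kappa<2$ we prove an excursion, and we do not claim a permanent displacement.

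We have not treated an updated scale, more than two components, or initial values recomputed from the contaminated sample. We also do not know whether the order $\log n$ can be lowered.

## Appendix

**Technical Conditions:**

**A1** The clean observations are independent with a common law $P$ satisfying (1.1), where $0<\pi<1$, $\gamma_1\ne\gamma_2$, and $q\ge2$. The vector $z$ has a nonsingular covariance matrix and is either bounded or normal.

Conditions (2.2) and (2.3) are used only where stated. Under A1, the functions $S_n$, $\partial S_n/\partial\theta^T$, and $H_n$ are averages of continuous functions with locally integrable envelopes. They therefore converge to their expectations locally uniformly in probability.

We first prove two lemmas. Given $\theta$ and *prescribed* next slopes $\gamma^+$, let $\eta^+$ solve the three $\eta$-rows of (2.1). Put $s_j=\gamma_j^+-\gamma_j$, and let $r_j^+$ be the residual at $\theta^+$. The $\gamma_j$-rows of $S_{\mathcal D}-H_{\mathcal D}(\theta^+-\theta)$ form the *defect*

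$$
f_j=n^{-1}\sum_{\mathcal D}v\,w_j\,r_j^+z .
$$

The prescribed step is a step of Algorithm 1 exactly when $f_1=f_2=0$.

**Lemma A.1.** *Let $\kappa<2$ and $N=n^{1/(2-\kappa)}$. Fix $c_0,C_0>0$, a compact parameter set $\Theta$, a finite set $\mathcal O$ of unit vectors in $\mathbb R^q$, and a sequence $L_n\to\infty$.*

*Consider a data set $\mathcal D$ and an integer $1\le K\le C_0\log n$. For $0\le k\le K$, consider slopes $\gamma^{(k)}$, numbers $d_k\ge1/N$, and compact convex sets $E_k$ with $E_k\times\{\gamma^{(k)}\}\subset\Theta$ and $E_0=\{\eta^{(0)}\}$. For each $j$ and $k<K$, let a basis $o_{jk1},\dots,o_{jkq}\in\mathcal O$ be given.*

*Suppose that, whenever $\theta\in E_k\times\{\gamma^{(k)}\}$ and $\gamma^+=\gamma^{(k+1)}$,*

*(i) $c_0I\preceq H_{\mathcal D}(\theta)\preceq C_0I$, $\|\theta^+-\theta\|\le C_0d_k$, and $E_{k+1}$ contains the ball of radius $c_0d_k$ about $\eta^+$;*

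*(ii) $f_j=\sum_l\lambda_lo_{jkl}$, where all $\lambda_l$ and all $o_{jkl}^Ts_j$ lie in $[c_0d_k,C_0d_k]$.*

*Suppose also that, for every $o\in\mathcal O$,*

*(iii) $N|o^T(\gamma_j^{(k)}-\gamma_j^{(k')})|\ge L_n$ for $k\ne k'$, and $|o^T(\gamma_1^{(k)}-\gamma_2^{(k')})|\ge c_0$ for all $k,k'$.*

*Then, for large $n$, at most $2q(K+1)$ points can be added to $\mathcal D$ so that Algorithm 1, started at $(\eta^{(0)},\gamma^{(0)})$, has slopes exactly $\gamma^{(k)}$ for $k\le K$. If $\kappa<1$, they can be chosen so that all later slopes are within $1/n$ of $\gamma^{(K)}$.*

**Proof.** *Following the prescribed slopes.* Take as unknowns $\eta^{(k)}\in E_k$ and $\nu_{jkl}\in[c_0/(2C_0),\,2C_0/c_0]$. For each $(j,k,l)$, add the point

$$
z=Mo_{jkl},\qquad y=\alpha_j^{(k)}+z^T\gamma_j^{(k)},\qquad\text{where }v(z)M^2=n\nu_{jkl}.
$$

Here $M$ has order $N$ and depends continuously on $\nu_{jkl}$. If $\kappa<1$, also add $q$ *anchors* for each $j$. They have $z=N'o_l$ and $y=\alpha_j^{(K)}+z^T\gamma_j^{(K)}$, where $(o_l)$ is a basis from $\mathcal O$ and $N'\ge N$ is chosen below.

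Consider $\theta^{(k)}$ with $k<K$. By (iii), the only added points with $w_j\ne0$ are those indexed by $(j,k,l)$. They have $r_j=0$ and $w_j=p_j=1-o(1)$.

Every added point has $v/n=O(N^{-2})$. Thus the $\eta$-rows of $S_{\mathcal D}$ change by $O(N^{-2}\log n)=o(d_k)$, and those of $H_{\mathcal D}$ change by $O(1/N)$. By (i), the solution $\tilde\eta^+$ for the enlarged data is $\eta^++o(d_k)$ and lies in $E_{k+1}$.

At this solution, the defect of the enlarged data is

$$
\sum_l\Big[\tilde\lambda_l-\nu_{jkl}\,p_j\big\{o_{jkl}^Ts_j+(\tilde\alpha_j^+-\alpha_j^{(k)})/M\big\}\Big]o_{jkl},
\qquad \tilde\lambda_l=\lambda_l+o(d_k),
$$

where $p_j$ and $M$ belong to the point $(j,k,l)$. Let $\tilde\nu_{jkl}$ be $\tilde\lambda_l$ divided by $p_j\{\cdots\}$. By (ii), it lies in the interval allowed for $\nu_{jkl}$.

The map $(\eta,\nu)\mapsto(\tilde\eta^+,\tilde\nu)$ is continuous and sends a compact convex set into itself. By Brouwer's theorem it has a fixed point. There all the defects vanish, which proves the first assertion.

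*Holding the last slopes.* Now fix $n$, let $\kappa<1$, and let $N'\to\infty$. The following estimates are uniform in the unknowns, so $N'$ can be chosen before Brouwer's theorem is applied.

Let $n'$ be the total number of points and $v_*=(b/N')^\kappa$. Index the non-anchors by $i$. Choose $\bar a$ to exceed all possible values of $|\alpha_j^{(K)}|$ and $1+|y_i-z_i^T\gamma_j^{(K)}|$. We claim that the following properties, valid at time $K$, persist:

$$
|r_j|\le c/2\text{ at the anchors of component }j,\qquad |\alpha_j|\le\bar a,\qquad \min(\pi,1-\pi)\ge v_*/(2n').
$$

They imply $\gamma_j-\gamma_j^{(K)}=O(1/N')$. At an anchor of component $j$, the other residual therefore has order $N'$. So the other weight is zero and $p_j\ge1/2$. This preserves the bound on $\pi$ and gives $w_j\ge W(c/2)/2$ there.

Let $O$ have columns $o_l$. The slope equations give

$$
(v_*w_{jl}r_{jl}^+)_l=-N'^{-1}O^{-1}\sum_iv_iw_{ji}r_{ji}^+z_i .
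$$

The sum is bounded, because $\sum vw_j(r_j^+)^2\le\sum vw_jr_j^2\le n'c^2$. Since $v_*N'\to\infty$, the new anchor residuals tend to zero. It follows that $\|\gamma_j^+-\gamma_j^{(K)}\|=O\{(1+|\alpha_j^+|)/N'\}$.

Substitution in the intercept equation gives

$$
\sum_iv_iw_{ji}r_{ji}^+\,(1-\mathbf 1^TO^{-1}z_i/N')=0 .
$$

The factors in parentheses are positive, and some $w_{ji}$ is positive if the step is defined. Hence $\alpha_j^+$ is a weighted mean of the numbers $y_i-z_i^T\gamma_j^+$. Together with the bound on $\gamma_j^+$, this yields $|\alpha_j^+|\le\bar a$ for large $N'$. ∎

**Lemma A.2.** *Let $q\ge2$, let $g^TGg>0$ for all $g\ne0$, and assume (2.3). Put $F(g)=(F_1,F_2)=-Gg$. Call a closed segment with direction $s=(s_1,s_2)$ admissible if $F_j(g)^Ts_j>0$ for $j=1,2$ at all its points. Then there is a polygon of admissible segments from some unit vector $g^0$ to $\Lambda g^0$, with $\Lambda>1$.*

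**Proof.** Let $\mathcal G$ be the group generated by the matrices $\exp(\Omega G)$, where $\Omega=\mathrm{diag}(\Omega_1,\Omega_2)$ has skew-symmetric blocks. Let $U=\{g:F_1\ne0,\ F_2\ne0\}$.

*Step 1: $\mathcal G$ has no nonzero proper invariant subspace.* An invariant subspace $V$ is invariant under every $\Omega G$. Take a nonzero $g\in V$, say with $F_1(g)\ne0$. Then $V\supset F_1(g)^\perp\times\{0\}$.

For a nonzero $u\in F_1(g)^\perp$, the same argument applied to $(u,0)$ gives $V\supset(G_{11}u)^\perp\times\{0\}$. Since $u^TG_{11}u>0$, we get $V\supset\mathbb R^q\times\{0\}$. As $G_{21}\ne0$, some element of $V$ has $F_2\ne0$. Repeating the argument gives $V=\mathbb R^{2q}$.

*Step 2: every nonzero orbit is unbounded.* Suppose that $\mathcal G$ is bounded. Averaging over its compact closure gives an invariant positive definite symmetric matrix $Q$. Then $g^TQ\Omega Gg=0$ for all $g$ and $\Omega$, so $(Qg)_j$ and $(Gg)_j$ are always parallel.

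With $X=QG^{-1}$, this says that $X_{11}f_1+X_{12}f_2$ is parallel to $f_1$ for all $f_1,f_2$. Since $q\ge2$, we get $X_{11}=\lambda_1I$ and $X_{12}=0$, and similarly in the second block row. Symmetry of $Q=XG$ now gives $\lambda_1G_{12}=\lambda_2G_{21}^T$ with $\lambda_j\ne0$. This contradicts (2.3).

The vectors with bounded orbits thus form a proper invariant subspace, which is zero by Step 1.

*Step 3: a compact set of directions.* For a unit vector $g$, choose $T\in\mathcal G$ with $\|Tg\|>2$. We may arrange that $Tg\in U$. Indeed, if $F_2(Tg)=0$, Step 1 gives a product $T'_t=\prod_i\exp(t\Omega^{(i)}G)$ with $F_2(T_1'Tg)\ne0$. By analyticity, $F_2(T'_tTg)\ne0$ for arbitrarily small $t$, and we replace $T$ by $T'_tT$. The case $F_1(Tg)=0$ is the same.

By compactness of the sphere, there is a compact set $\mathcal K\subset U$ of unit vectors with the following property. For every unit $g$, some $T\in\mathcal G$ satisfies $\|Tg\|>2$ and has $Tg/\|Tg\|$ in the relative interior of $\mathcal K$.

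*Step 4: admissible polygons approximate the group.* Let $g\in U$ and $T\in\mathcal G$. The matrix $T$ is the time-one map of $\dot g=\Omega(t)Gg$ for a piecewise constant $\Omega(t)$. The complement of $U$ has codimension $q\ge2$, so almost every trajectory stays in $U$.

The endpoints of admissible segments from $g$ form an open set whose closure contains $g$. Move first to such an endpoint, close to $g$, whose trajectory stays in $U$. Then follow $\dot g=\{\Omega(t)-\epsilon I\}Gg$ with a small $\epsilon>0$. Along this curve $F_j^T\dot g_j=\epsilon\|F_j\|^2>0$. A fine inscribed polygon is therefore admissible, and it ends as close to $Tg$ as we wish.

*Step 5: closing the cycle of directions.* Each $g\in\mathcal K$ now starts an admissible polygon whose endpoint has norm above 2 and direction in $\mathcal K$. By moving only the first vertex, the same endpoint serves a neighborhood of $g$. So finitely many endpoints serve all of $\mathcal K$. Concatenate rescaled polygons until a direction repeats. ∎

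**Proof of Theorem 2.1:** Condition (2.2) says that $|\xi^T(H-A)\xi'|\le\varrho\|\xi\|_H\|\xi'\|_H$ for some $\varrho<1$, where $\|\xi\|_H^2=\xi^TH\xi$. Hence $J=I-H_{\eta\eta}^{-1}A_{\eta\eta}$ has norm at most $\varrho$ for the norm $\|\cdot\|_*$ defined by $H_{\eta\eta}$.

Put $L=-A_{\eta\eta}^{-1}A_{\eta\gamma}$. For $g\neq0$ and $\xi=(Lg,g)$, we have $g^TGg=\xi^TA\xi>0$. So Lemma A.2 applies. Let $\Delta_0\ne0$ be the true difference of slopes. After a small change of the two ends of the polygon, we may assume that $F_j(g^0)^T\Delta_0\ne0$ for $j=1,2$.

On each edge, the values of $F_j$ form a compact subset of the half-space $\{f:f^Ts_j>0\}$. They therefore lie in the open cone of a basis of unit vectors from that half-space. Choose these bases with $o^T\Delta_0\ne0$ for each basis vector, and let $\mathcal O$ be their union.

*The initial displacement.* Define $M$ by $v_MM^2=n(\log n)^{-3/2}$, where $v_M=(b/M)^\kappa$. Put

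$$
d_0=\psi(c/2)\,v_MM\,n^{-1}\log n=\psi(c/2)(\log n)^{-1/2}/M .
$$

Then $d_0\to0$, and $Nd_0$ is at least a constant times $(\log n)^{1/4}$. In particular, $S_n(\theta^{(0)})=O_p(1/N)=o_p(d_0)$.

For each $j$, add $\lceil\|F_j(g^0)\|\log n\rceil$ copies of the point with $z=MF_j(g^0)/\|F_j(g^0)\|$ and $r_j=c/2$ at $\theta^{(0)}$. Call the resulting data set $\mathcal D$. The other residual of each new point has order $M$, so

$$
S_{\mathcal D}(\theta^{(0)})=d_0\,(0,F(g^0))+o_p(d_0).
$$

Near $\theta_0$, these points change $H_n$ and $\partial S_n/\partial\theta^T$ by $O(v_MM^2n^{-1}\log n)=o(1)$.

Let $\theta^*=\theta^{(0)}-d_0(Lg^0,g^0)$. For any fixed $h>0$, there is a ball $B_h$ about $\theta_0$ on which, with probability tending to one,

$$
\|H_{\mathcal D}(\theta)-H\|\le h,\qquad
\|S_{\mathcal D}(\theta)+A(\theta-\theta^*)\|\le h\,(\|\theta-\theta^{(0)}\|+d_0). \tag{A.1}
$$

*The planned slopes.* Concatenate the copies of the polygon scaled by $d_0\Lambda^i$, $i\ge0$. Divide every edge into $1/h$ equal parts, where $1/h$ is an integer. Let $g^{(k)}$ be the resulting vertices and $d_k=\|g^{(k)}\|$.

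The steps have size $O(hd_k)$, and $d_0=O(d_k)$. The coordinates of $F_j(g^{(k)})$ in the basis of the current edge are positive and of exact order $d_k$. The numbers $o^Ts_j$ for that basis are positive and of exact order $hd_k$. None of these constants depends on $h$.

For $k=1,2,\dots$ in turn, move $g^{(k)}$ by at most $h^2d_k$ so that

$$
|o^T(g_j^{(k)}-g_j^{(k')})|\ge c_hd_0\qquad\text{for all }k'<k,\ o\in\mathcal O,\ j=1,2. \tag{A.2}
$$

This is possible for a small constant $c_h>0$. We need only avoid $O(k)$ slabs of width $2c_hd_0$, while $d_k/d_0$ grows exponentially in $k$. For small $h$, the orders above are unchanged.

Set $\gamma^{(k)}=\gamma^*+g^{(k)}$, and let $K$ be the first index with $d_K\ge2R_0$. Then $K=O(\log n)$.

*Verification of Lemma A.1.* At step $k$, write $\zeta=\eta-\eta^*-Lg^{(k)}$. For $k\ge1$, let $E_k=\{\eta:\|\zeta\|_*\le C_1hd_k\}$. At the start, $\zeta=0$. If $C_1h\le1$, then (A.1) gives

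$$
\zeta^+=\{J+O(h)\}\zeta+O(hd_k),\qquad f_j=F_j(g^{(k)})+O(\|\zeta\|+hd_k),
$$

with constants independent of $C_1$ and $h$.

Choose $C_1$ large and then $h$ small. Since $d_{k+1}/d_k=1+O(h)$, we obtain $\|\zeta^+\|_*\le(C_1-1)hd_{k+1}$. Conditions (i) and (ii) follow.

Next choose $R_0$ so small that all these states lie in $B_h$ and the second inequality in (iii) holds. The first inequality in (iii) follows from (A.2) and $Nd_0\to\infty$.

Lemma A.1 now applies, and the total number of outliers is $O(\log n)$. Finally, the distance from $\gamma^{(K)}$ to the true slopes is at least $2R_0(1-h^2)-o_p(1)$. This proves both assertions. ∎

**Proof of Theorem 2.2:** Let $\delta=\mathbf x^T(\beta_1-\beta_2)$ and $\phi_j=\phi(r_j)$. Define the matrix $\mathcal A=(a_{kl})_{k,l=0}^2$ by

$$
\mathcal A(\pi,\delta)=\int\frac{(\phi_1-\phi_2,\ \phi_1\psi(r_1),\ \phi_2\psi(r_2))^T\,(\phi_1-\phi_2,\ \phi_1r_1,\ \phi_2r_2)}{\pi\phi_1+(1-\pi)\phi_2}\,dy .
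$$

Differentiate the identity $\mathrm E_\theta S_n(\theta)=0$. With $\mathbf x_0=1$ and $\mathbf x_1=\mathbf x_2=\mathbf x$, the blocks of $A$ are $\mathrm E(v\,a_{kl}\mathbf x_k\mathbf x_l^T)$, multiplied by the row factors $(\pi(1-\pi),\pi,1-\pi)$ and the column factors $(1,\pi,1-\pi)$.

The matrix $\mathcal A$ is continuous in $(\pi,\delta)$. It is analytic in $\pi$ for $0<\operatorname{Re}\pi<1$, with local bounds that are uniform in real $\delta$.

*Part (b).* Openness follows from continuity. Let $Z$ be standard normal. As $|\delta|\to\infty$ the components separate, and dominated convergence shows that $H^{-1/2}AH^{-1/2}$ tends to $\mathrm{diag}(1,\lambda I)$, where $\lambda=\mathrm E\{Z^2W(Z)\}/\mathrm EW(Z)$. Since $W$ decreases in $|t|$, we have $0<\lambda\le1$. This gives (2.2).

*Part (a).* The row and column factors do not affect (2.3), and neither does an invertible affine change of $z$. Drop the factors, absorb $v$ into the law of $z$, and standardize so that $\mathrm Ez=0$ and $\mathrm Ezz^T=I$.

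Choose orthonormal vectors $\mathbf d,\mathbf e$ with $\mathrm E(\mathbf d^Tz)^4\ge\mathrm E(\mathbf e^Tz)^4$. Condition (2.3) holds whenever

$$
D=(\mathbf d^TG_{21}\mathbf d)(\mathbf e^TG_{12}\mathbf e)-(\mathbf e^TG_{21}\mathbf e)(\mathbf d^TG_{12}\mathbf d)\ne0 .
$$

We first study $D$ at $\pi=0$. Let $a(\delta)=\mathrm E\psi(Z+\delta)$, and rescale $\psi$ so that $a'(0)=1$. With $\mathcal E=e^{\delta^2}$, normal integrals give

$$
\mathcal A(0,\delta)=\begin{pmatrix}\mathcal E-1&\delta\mathcal E&\delta\\ \mathcal Ea&\mathcal E(a'+\delta a)&1\\ a&a'&1\end{pmatrix}.
$$

Take $\delta=\delta_0+t\,\mathbf d^Tz$. Evaluate all functions at $\delta_0$, and put $n_{kl}=(\mathcal A'\mathcal A^{-1}\mathcal A')_{kl}$, where the prime denotes $\partial/\partial\delta$. The Schur complement has the expansion

$$
G_{kl}=\mathrm E\{a_{kl}(\delta)zz^T\}-t^2n_{kl}\,\mathbf d\mathbf d^T+O(t^3).
$$

Since $a_{12}=1$ and $a_{21}=a'$, the coefficient of $t^2$ in $D$ is

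$$
\tfrac12\ell\,a'''-n_{21}+a'n_{12},\qquad \ell=\mathrm E(\mathbf d^Tz)^4-\mathrm E\{(\mathbf d^Tz)^2(\mathbf e^Tz)^2\}. \tag{A.3}
$$

By the Cauchy–Schwarz inequality, $\ell\ge0$.

Let $\delta_0\to\infty$. The integral $a=\int_{-c}^c\psi(u)\phi(u-\delta_0)\,du$ concentrates near $u=c$. Thus $a>0$, $a$ decays faster than any power, and $a^{(i)}\sim(-\delta_0)^ia$.

Consider the system $\mathcal AX=\mathcal A'_{\cdot1}$. Eliminate $X_2$ using row 2, divide row 0 by $\mathcal E$, and divide row 1 by $\mathcal Ea$. Up to coefficient errors bounded by a power of $\delta_0$ times $\mathcal E^{-1}$, the system becomes

$$
X_0+\delta_0X_1=1+2\delta_0^2,\qquad
X_0+\Big(\delta_0+\frac{a'}a\Big)X_1=1+2\delta_0^2+\frac{a''+3\delta_0a'}a .
$$

Hence $\mathcal A$ is invertible for large $\delta_0$, with $X_1\sim2\delta_0$ and $X_0=o(\delta_0^2)$. It follows that

$$
n_{21}=a'X_0+a''X_1\sim-2\delta_0^2a' .
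$$

For the right side $\mathcal A'_{\cdot2}=(1,0,0)^T$, the same elimination bounds $X_0$ and $X_1$ by a power of $\delta_0$ times $\mathcal E^{-1}$. Row 1 of $\mathcal A'$ has last entry zero and is bounded by a power of $\delta_0$ times $\mathcal Ea$. So $n_{12}\to0$.

Therefore (A.3) equals $\delta_0^2a'\{2+\ell/2+o(1)\}$, which is not zero. So $\tilde D=D\,(\det A_{\eta\eta})^2$, a polynomial in the entries of $A$, is nonzero at $\pi=0$ for some $\delta_0$ and all small $t>0$.

If $z$ is bounded, then $\tilde D$ at $\pi=0$ is entire in $(\beta_1,\beta_2)$, and hence nonzero almost everywhere. For each such pair, $\tilde D$ is analytic in $\pi\in(0,1)$ and has a nonzero limit at 0. Its zeros in $\pi$ are isolated, and Fubini's theorem completes this case.

If $z$ is normal and $\kappa=0$, rotation invariance reduces the parameter to $(\pi,\delta_0,t)$. Integrating against the $N(\delta_0,t^2)$ density shows that $\tilde D$ is jointly analytic for $0<\pi<1$ and $t>0$. For small $t$, the limit as $\pi\to0$ is justified by dominated convergence, because any polynomial times $e^{\delta^2}$ is integrable. Thus $\tilde D$ is not identically zero, and its zero set is null. ∎

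**Proof of Theorem 2.3:** By (2.2) and locally uniform convergence, there are a ball about $\theta_0$ and $\varrho<1$ such that, with probability tending to one, the clean update satisfies

$$
\|\theta^+-\hat\theta_n\|_H\le\varrho\|\theta-\hat\theta_n\|_H
$$

throughout the ball. For $\kappa\ge2$, the function $v\|\mathbf x\|^2$ is bounded. So $m$ outliers change $S_n$ and $H_n$ by $O(m/n)$, uniformly in their positions. For small $m/n$, they change the update by $O(m/n)$. Induction, starting in a smaller ball, gives the result. ∎

**Proof of Theorem 2.4:** Let $\mathbf d$ be the unit vector along $\gamma_1^{(0)}-\gamma_2^{(0)}$, and let $\mathbf e\perp\mathbf d$ be a unit vector. Put $\omega=\varepsilon/4$ and $r=c/6$.

We will place two atoms of mass $\omega$ above one remote covariate value, at heights $\pm r$ from a common level. Tiny changes of $\gamma_2$ will move the second plane above or below them. Through the E-step, this reverses their pull on the first plane, and we use that pull to advance $\gamma_1$ along $\mathbf d$.

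*Step 1: a compact set.* Let $\pi_-=\min\{\pi^{(0)},1-\pi^{(0)},\omega/(1+3\omega)\}$. Let $\Theta$ be defined by

$$
\pi\in[\pi_-,1-\pi_-],\quad |\alpha_j|\le\bar\alpha,\quad \gamma_1\in\gamma_1^{(0)}+[0,R+1]\,\mathbf d,\quad \gamma_2=\gamma_2^{(0)} .
$$

Put $\Delta_j=\mathrm E(w_jr_j)/\mathrm Ew_j$. We claim that, for large $\bar\alpha$,

$$
|\alpha_j+\Delta_j|\le\bar\alpha-c/4\quad\text{on }\Theta. \tag{A.4}
$$

Let $Y=y-z^T\gamma_j$, $y_0=\bar\alpha-c/4$, and $W^*=\sup_{u\ge y_0}W(u-\alpha_j)$. On $\{Y\ge y_0\}$, we have $w_j\le W^*$. On $\{y_0-c/4\le Y\le y_0\}$, we have $w_j\ge c_1W^*$, where $c_1=\pi_-e^{-c^2/2}W(c/2)$. Hence

$$
\mathrm E\{w_j(Y-y_0)\}\le W^*\big[\mathrm E(Y-y_0)_+-c_1\mathrm E\{(y_0-Y)\mathbf 1(y_0-c/4\le Y\le y_0)\}\big].
$$

By A1, $Y$ is a mixture of normal variables with uniformly bounded means and variances, and the variances are at least one. The bracket is therefore negative for large $\bar\alpha$. The lower tail is treated in the same way, which proves (A.4). We also take $\bar\alpha\ge|\alpha_j^{(0)}|$.

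*Step 2: a limiting recursion.* Let $u_1\in[-2r,2r]$ and $u_2$ denote the heights of the two planes at the remote covariate value. For $s=\pm r$, put

$$
e_s=\frac{\pi\phi(s-u_1)}{\pi\phi(s-u_1)+(1-\pi)\phi(s-u_2)},\qquad
m_0=\omega\sum_se_sW(s-u_1),\qquad
\mu=\frac{\omega}{m_0}\sum_ss\,e_sW(s-u_1).
$$

Choose $\bar u>r+c$ so large that $e_s\ge1/2$ whenever $|u_2|\ge\bar u$. Then $\omega W(c/2)\le m_0\le2\omega$.

Changing $u_2$ from $\bar u$ to $-\bar u$ strictly increases $e_r$ and strictly decreases $e_{-r}$. By compactness, it increases $\mu$ by at least $2\chi$ for some $\chi\in(0,r]$. At every state, one of the choices $u_2=\pm\bar u$ therefore gives

$$
|\mu-u_1-\Delta_1|\ge\chi. \tag{A.5}
$$

At time zero we instead take $u_2=-\infty$ and obtain (A.5) by choosing $u_1=\pm2r$.

Let $\varsigma$ be the sign of $\mu-u_1-\Delta_1$. For a small $\vartheta>0$ and $\tau=(R+1)/K$, define

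$$
\gamma_1^+=\gamma_1+\tau\mathbf d,\quad \gamma_2^+=\gamma_2,\quad u_1^+=\mu-\varsigma\vartheta,\quad \alpha_2^+=\alpha_2+\Delta_2,\quad \pi^+=\frac{\mathrm Ep_1+\omega(e_r+e_{-r})}{1+3\omega}.
$$

Define $\alpha_1^+$ by $\mathrm E(w_1r_1^+)+m_0(\mu-u_1^+)=0$. Since $\mathrm Ew_1$ is bounded below on $\Theta$, we have $\alpha_1^+-\alpha_1=\Delta_1+O(\tau+\vartheta)$.

For small $\tau$ and $\vartheta$, (A.4) keeps the recursion in $\Theta$ for $K$ steps, with $|u_1|\le2r$. Moreover, (A.5) gives

$$
\tau\,\mathrm E(w_1r_1^+z^T\mathbf d)+m_0(\mu-u_1^+)\{u_1^+-u_1-(\alpha_1^+-\alpha_1)\}
\ge m_0\vartheta\{\chi-O(\tau+\vartheta)\}-O(\tau). \tag{A.6}
$$

Choose $\vartheta$ small and then $K$ large, so that the right side is positive. The recursion is now fixed.

*Step 3: a measure that realizes the recursion.* For large $M$, put $z_*=M^4\mathbf e+M\mathbf d$ and $y_*=\alpha_1^{(0)}+z_*^T\gamma_1^{(0)}-u_1^{(0)}$. Add the following atoms to $P$:

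- mass $\omega$ at each of $(z_*,y_*\pm r)$;
- mass $\omega$ at $(M\mathbf d,\ M\mathbf d^T\gamma_2^{(0)}+\bar\alpha+2c)$;
- mass $\lambda_l/M$ at $(M\mathbf d,\ M\mathbf d^T\gamma_2^{(0)}+a_l)$, for $0\le l<K$.

Here $|a_l-\alpha_2^{(l)}|<c$ and $a_l\ne\alpha_2^{(l+1)}$. Choose the $\lambda_l>0$ so that all the numbers

$$
\Phi_k=\mathrm E(w_2r_2^+z^T\mathbf d)+\sum_l\lambda_lW(a_l-\alpha_2^{(k)})(a_l-\alpha_2^{(k+1)}),\qquad k<K,
$$

are nonzero, where the expectation refers to step $k$. This excludes only finitely many hyperplanes, because the coefficient of $\lambda_k$ in $\Phi_k$ is not zero.

For this measure, prescribe at step $k$

$$
s_1=\tau\mathbf d+\xi_1\mathbf e,\qquad s_2=\mathrm{sign}(\Phi_k)\,2^kM^{-2}\mathbf d+\xi_2\mathbf e .
$$

Determine $\eta^+$ and $\xi_1,\xi_2$ from the $\eta$-rows of (2.1) and the two height equations

$$
\alpha_j^++z_*^T\gamma_j^+-y_*=u_j^{(k+1)} .
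$$

After $\xi_j$ is eliminated, the coefficient of $\alpha_j^+$ in its intercept equation is $\mathrm Ew_j+o(1)$ in absolute value. So these linear equations have a unique solution, with $\xi_j=O(M^{-3})$.

The atom in the second item has $w_1=w_2=0$ and $p_2\to1$. The atoms in the third item have vanishing mass, $w_1=0$, and bounded residuals $r_2$ and $r_2^+$. By induction on $k$, the states converge to those of Step 2 as $M\to\infty$.

The height equations show that $f_1^Ts_1$ converges to the left side of (A.6). The atoms at $z_*$ have $w_2=0$, so

$$
M^2f_2^Ts_2\to2^k|\Phi_k| .
$$

Fix $M$ so large that $f_j^Ts_j>0$ at every step and the added mass is less than $\varepsilon$. We may also assume that all the vectors $\gamma_j^{(k)}$ are distinct, since a signed sum of distinct powers of two is never zero.

*Step 4: the sample.* Replace each atom of mass $\nu$ by $\lfloor n\nu\rfloor$ points, and add them to the clean sample. The resulting $S_{\mathcal D}$ and $H_{\mathcal D}$ converge locally uniformly in probability to those of Step 3.

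For each $j$ and $k$, choose a basis of unit vectors in $\{o:o^Ts_j>0\}$ whose open cone contains $f_j$. Choose it so that no basis vector is orthogonal to a difference of two planned slope vectors. Take $E_K,\dots,E_1$ to be small balls about the planned values of $\eta$, with radii chosen successively by continuity so that (i) and (ii) hold.

With probability tending to one, Lemma A.1 applies with $d_k=1$. It adds only $2q(K+1)$ further points. Since $\mathbf d^T(\gamma_1^{(K)}-\gamma_1^{(0)})=R+1$, the theorem follows. ∎
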